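# Dependence Structures That Survive Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two groups that share a copula but have different margins may lose that copula when they are pooled. We determine the copulas that are preserved, and call them collapsible. Among copulas with a density or with continuous partial derivatives, they are exactly those for which permuting the raw observations reproduces the null limit of the two-sample empirical copula process. For arbitrary continuous margins, collapsible copulas correspond one to one to subcopulas on the grid of levels where the margins of the two groups meet. In particular, there is exactly one when the margins are strictly ordered. No collapsible copula has a density if the amounts of information that the individual variables carry about the group add up to more than the entropy of the group label. This threshold is sharp. Take strictly ordered margins with continuous positive densities on common supports, and apply an explicit, arbitrarily small random perturbation. Almost surely, the collapsible copula has a density below the threshold and a fractional Hausdorff dimension, given by an explicit formula, above it.

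## 1 Introduction

It has been known at least since Yule (1903) that pooling heterogeneous groups can create an association that is present in none of them. For the correlation coefficient, the decomposition of covariance into within and between components tells us exactly when pooling is harmless. That answer, however, concerns a single index of dependence.

The same question can be asked about the whole dependence structure. Suppose that two $d$-variate distributions have continuous margins and a common copula $C$, so that
$$
H_1(x)=C(F_1(x_1),\dots,F_d(x_d)),\qquad H_2(x)=C(G_1(x_1),\dots,G_d(x_d)). \tag{1}
$$
This is the null hypothesis of Rémillard and Scaillet (2009) and Seo (2018). Seo shows by example that the mixture $\lambda H_1+(1-\lambda)H_2$ may have a copula other than $C$. Permuting the raw observations may then give wrong critical values, which motivates the rank-based randomization test of that paper. Seo also observes that equality of all the margins is sufficient for the raw permutation test to be valid.

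In this paper we ask which copulas survive pooling when the margins differ. We first show that, for copulas with a density or continuous partial derivatives, survival is necessary and sufficient for the raw permutation distribution of the copula process to be correct. This is a copula counterpart of the condition of Romano (1990) for the comparison of means; see also Chung and Romano (2013). We then find all surviving copulas, for arbitrary continuous margins. One always exists. When the margins are strictly ordered it is unique, and repeated pooling drives every copula to it. Finally, we locate the threshold at which this copula changes, for typical regular margins, from absolutely continuous to fractal.

Derumigny and Fermanian (2017) note a related failure: constancy of pointwise conditional copulas does not carry over to conditioning on sets. Fredricks et al. (2005) construct fractal copulas as fixed points of operators built from non-overlapping affine pieces. The pieces of our operator are nonlinear, overlap, and need not be contractions. Thresholds for absolute continuity with overlaps are known under a transversality hypothesis (Simon et al., 2001), with fresh noise at each iteration (Peres et al., 2006), and for generic skew products with affine fibres (Tsujii, 2001). Diagonal affine systems are studied by Shmerkin (2006) and Rapaport (2023). These results do not cover the maps produced by pooling.

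Section 2 links pooling to the permutation test. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes. All lemmas and theorems are proved in the Appendix.

## 2 Permutation of the raw observations

Throughout, $d\ge2$, the margins in (1) are continuous, and $\lambda\in(0,1)$. Put $\lambda_1=\lambda$, $\lambda_2=1-\lambda$, $\xi_1=\lambda_2$ and $\xi_2=-\lambda_1$.

The pooled margins are $\bar F_q=\lambda_1F_q+\lambda_2G_q$. Since $F_q$ and $G_q$ are constant wherever $\bar F_q$ is, we can write
$$
F_q=f_{q,1}\circ\bar F_q,\qquad G_q=f_{q,2}\circ\bar F_q,
$$
where $f_{q,l}$ is a nondecreasing map of $[0,1]$ onto itself with Lipschitz constant at most $1/\lambda_l$. With $a_q=f_{q,1}-f_{q,2}$, we have
$$
\lambda_1f_{q,1}(t)+\lambda_2f_{q,2}(t)=t,\qquad f_{q,l}(t)=t+\xi_la_q(t). \tag{2}
$$
Write $f_l(\mathbf u)=(f_{1,l}(u_1),\dots,f_{d,l}(u_d))$. By (1), the copula of $\lambda_1H_1+\lambda_2H_2$ is
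$$
\mathcal PC(\mathbf u)=\lambda_1C(f_1(\mathbf u))+\lambda_2C(f_2(\mathbf u)). \tag{3}
$$

***Definition 2.1.*** Given the margins and $\lambda$, a copula $C$ is *collapsible* if $\mathcal PC=C$.

Now draw independent i.i.d. samples of sizes $n$ and $m$ from $H_1$ and $H_2$. Let $N=n+m\to\infty$ with $n/N=\lambda+o(N^{-1/2})$. From the two empirical copulas form
$$
\hat T_{n,m}=\sqrt{nm/N}\,(\hat C_{1,n}-\hat C_{2,m}).
$$
Let $\hat T^\pi_{n,m}$ be the same process, with the ranks recomputed, after a uniform random permutation $\pi$ has reallocated the $N$ raw observations. The *raw permutation test* rejects when $\|\hat T_{n,m}\|_p$ exceeds the $(1-\alpha)$ quantile of $\|\hat T^\pi_{n,m}\|_p$ given the data.

Let $\mathbb B_C$ be the $C$-Brownian bridge, and let $\mathbf u_{(q)}$ be $\mathbf u$ with all entries but the $q$-th replaced by one. Every copula is Lipschitz, so
$$
\mathbb C_C(\mathbf u)=\mathbb B_C(\mathbf u)-\sum_{q=1}^d\partial_qC(\mathbf u)\,\mathbb B_C(\mathbf u_{(q)}) \tag{4}
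$$
is defined almost everywhere. It is a Gaussian element of $L_p([0,1]^d)$ for $1\le p<\infty$.

Call $C$ *conditionally continuous* if, for $U\sim C$ and almost every $t$, the conditional distribution function of $(U_2,\dots,U_d)$ given $U_1=t$ is continuous on $\mathbb R^{d-1}$. This holds if $C$ has a density. It also holds if $\partial_1C$ is continuous on $(0,1)\times[0,1]^{d-1}$, and hence under the assumptions of Seo (2018).

The law of (4) does not determine $C$ in general, since both bivariate Fréchet bounds give $\mathbb C_C=0$. It does so within the class just defined.

***Lemma 2.1.*** Let $C$ and $D$ be conditionally continuous. Then $\mathbb C_C$ is not identically zero, and $\mathbb C_C$ and $\mathbb C_D$ have the same law in $L_p$ only if $C=D$.

***Theorem 2.1.*** Assume (1) and let $1\le p<\infty$.

(i) In $L_p$, $\hat T_{n,m}$ converges weakly to $\mathbb C_C$. Given the data, $\hat T^\pi_{n,m}$ converges weakly to $\mathbb C_{\mathcal PC}$, in probability.

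(ii) If $C$ is collapsible and $\mathbb C_C$ is not identically zero, the rejection probability of the raw permutation test tends to $\alpha$, for every $\alpha\in(0,1)$.

(iii) If $C$ is conditionally continuous, the two limits in (i) have the same law if and only if $C$ is collapsible.

Part (iii) concerns the whole process. When the laws differ, some weighted integral of $\hat T_{n,m}$ has the wrong limiting permutation variance, although a particular norm may still have a correct quantile by coincidence.

## 3 Construction of collapsible copulas

Let $K_q=\{t:a_q(t)=0\}$ and $K=K_1\times\dots\times K_d$. Apart from $0$ and $1$, the set $K_q$ consists of the levels at which the graphs of $F_q$ and $G_q$ meet. We say that $F_q$ and $G_q$ are *strictly ordered* if $K_q=\{0,1\}$. A nonzero shift of a normal distribution is an example. The direction of the ordering may depend on $q$.

Let $\omega=(\omega_1,\omega_2,\dots)$ be i.i.d. labels with $P(\omega_i=l)=\lambda_l$, and let $\sigma\omega=(\omega_2,\omega_3,\dots)$. Define
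$$
M_k(\mathbf u)=f_{\omega_k}\circ\dots\circ f_{\omega_1}(\mathbf u).
$$
By (2), each coordinate $M_{q,k}(u_q)$ is a bounded martingale. Denote the almost sure limit of $M_k(\mathbf u)$ by $M_\infty(\mathbf u)$.

***Theorem 3.1.*** For arbitrary continuous margins, the following statements hold.

(i) For every copula $C$, the iterates $\mathcal P^kC$ converge uniformly to the copula $\mathbf u\mapsto E\,C(M_\infty(\mathbf u))$. This is the unique collapsible copula that agrees with $C$ on $K$.

(ii) There is exactly one collapsible copula if and only if at least $d-1$ of the pairs $(F_q,G_q)$ are strictly ordered.

(iii) If $F_q=G_q$ for all $q$, every copula is collapsible. Otherwise some copula with a density is not.

Thus restriction to $K$ is a bijection from collapsible copulas onto subcopulas on $K$. The dependence structure may be chosen freely on the grid where the margins meet, and the margins dictate it everywhere else.

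Suppose now that all $d$ pairs are strictly ordered, and write $C^*$ for the unique collapsible copula. It can be generated from the labels alone. Define $V=(V_1,\dots,V_d)$ by
$$
V_q=\inf\{t\in\mathbb Q\cap[0,1]:M_{q,k}(t)\to1\}.
$$

***Lemma 3.1.*** If all pairs of margins are strictly ordered, then $V$ has distribution function $C^*$ and
$$
V\circ\sigma=f_{\omega_1}(V)\quad\text{almost surely.} \tag{5}
$$
Given $\omega_1,\dots,\omega_k$, the distribution function of $V$ is $C^*\circ M_k$. Moreover, $C^*$ is either absolutely continuous or singular.

In particular, $(\omega_1,V)$ has the joint law of the group label and the pooled probability integral transforms of one observation. For $S\subset\{1,\dots,d\}$, the subvector $V_S$ is given by the same construction applied to the margins in $S$.

Which of the two types occurs depends on the quantities
$$
I_q=\sum_{l=1}^2\lambda_l\int_0^1f_{q,l}'\log f_{q,l}'\,dt,\qquad \eta=\eta(\lambda)=-\lambda_1\log\lambda_1-\lambda_2\log\lambda_2 .
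$$
Here $I_q$ is the mutual information between the label and the $q$-th variable, and $\eta$ is the entropy of the label. We have $0\le I_q\le\eta$, with $I_q>0$ unless $F_q=G_q$.

When $\sum_qI_q>\eta$, number the variables so that $I_1\le\dots\le I_d$. Let $s$ be the largest integer with $I_1+\dots+I_s\le\eta$, and set
$$
\Delta=s+\frac{\eta-I_1-\dots-I_s}{I_{s+1}}<d. \tag{6}
$$

***Theorem 3.2.*** Suppose that $\sum_qI_q>\eta$.

(i) No collapsible copula has a density.

(ii) If all pairs of margins are strictly ordered, $C^*$ is concentrated on a set of Hausdorff dimension at most $\Delta$.

By Theorem 2.1, the raw permutation distribution of the process is then wrong for every copula with a density. Note that the condition involves only $\lambda$ and the margins.

To show that both bounds are sharp, we start from arbitrary margins of the following kind and perturb them.

***Assumption 3.1.*** For each $q$, the distributions $F_q$ and $G_q$ are concentrated on the same open interval, have continuous positive densities there, and are strictly ordered.

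Then $f'_{q,l}$ is continuous and positive on $(0,1)$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$. Enumerate the rational pairs $(t_j,r_j)$, $j\ge1$, with $r_j>0$ and $[t_j-2r_j,t_j+2r_j]\subset(0,1)$. Let $\psi_j(t)=c_j\varphi((t-t_j)/r_j)$, with any $c_j>0$ small enough that, for all $q$,
$$
\psi_j\le2^{-j-1}a_q^2,\qquad|\psi_j'|\le2^{-j-1}\min(f'_{q,1},f'_{q,2}). \tag{7}
$$
Let $\theta=(\theta_{q,j})$ have independent entries, uniform on $[-1,1]$, and put
$$
f^\theta_{q,l}=f_{q,l}+\xi_l\sum_j\theta_{q,j}\psi_j,\qquad F_q^\theta=f^\theta_{q,1}\circ\bar F_q,\qquad G_q^\theta=f^\theta_{q,2}\circ\bar F_q. \tag{8}
$$
By (7), $|a^\theta_q|\ge|a_q|/2$ and $(f^\theta_{q,l})'\ge f'_{q,l}/2$. The new margins therefore satisfy Assumption 3.1, and the pooled margins are unchanged. By decreasing the $c_j$, the series in (8) can be made arbitrarily small in the $C^\infty$ topology.

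***Theorem 3.3.*** Under Assumption 3.1, the following statements hold for almost every $\theta$, with $C^*$, $V$, $I_q$ and $\Delta$ computed from the margins (8).

(i) For every nonempty $S\subset\{1,\dots,d\}$, we have $\sum_{q\in S}I_q\ne\eta$. If the sum is below $\eta$, then $V_S$ has a density. If it is above $\eta$, then $V_S$ is singular, and the label $\omega_1$ and the whole vector $V$ are almost surely Borel functions of $V_S$.

(ii) If $\sum_qI_q>\eta$, then $C^*$ has Hausdorff dimension exactly $\Delta$. That is, it is concentrated on a set of dimension $\Delta$ and gives no mass to sets of smaller dimension.

Above the threshold, therefore, the copula typically survives pooling only when the two groups are mutually singular, even though each variable has positive density in both groups on the same interval.

***Remark 3.1.*** The exceptional set in Theorem 3.3 cannot be dispensed with. If $a_1=\dots=a_d$, then $V_1=\dots=V_d$, and $C^*$ is comonotone however small the $I_q$ may be.

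***Remark 3.2.*** In one coordinate, (5) is the posterior matching recursion of Shayevitz and Feder (2011). The role of fixed points, and the identification of the contraction rate with mutual information, appear in their work. The copula $C^*$ is the joint law of $d$ such recursions driven by the same labels.

***Remark 3.3.*** Formula (6) has the form proposed by Kaplan and Yorke (1979). Our counting arguments follow ideas of Ledrappier and Young (1985). The density calculation in Lemma A.4 is that of Peres and Solomyak (1996), and combining a projection argument with an entropy identity goes back to Ledrappier (1992). Here transversality is not assumed. A qualitative form of it follows from the martingale structure (2), and this form is enough.

## 4 Examples

### 4.1 The example and simulation design of Seo (2018)

In Section 2 of that paper the groups have uniform margins on $[0,1]\times[1,2]$ and on $[1,2]\times[0,1]$. These margins are strictly ordered. The antidiagonals of the two squares join into one decreasing line, so $C^*(\mathbf u)=\max(u_1+u_2-1,0)$. The copula $C^\dagger$ found there is thus the first step of an iteration that leads from perfect positive to perfect negative dependence.

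In one of the simulation designs, both margins are $N(0,1)$ in the first group and $N(5,1)$ in the second. By Remark 3.1, only the comonotone copula is collapsible. The same holds with any nonzero shift in place of $5$.

### 4.2 A difference in one margin

Suppose that $F_1$ and $G_1$ are strictly ordered and all other margins coincide. Theorem 3.1 gives $\mathcal P^kC(\mathbf u)\to u_1C(1,u_2,\dots,u_d)$. Hence $C$ is collapsible exactly when the first variable is independent of the others.

### 4.3 A smooth location model

The raw permutation test can be valid for smooth distributions that differ in every margin. Let $A=\operatorname{diag}(\beta_1,\dots,\beta_d)$ with $\beta\in(0,1)^d$, let $\mathbf 1=(1,\dots,1)$, and put
$$
Z=\sum_{i\ge0}\varepsilon_iA^i\mathbf 1,
$$
where the $\varepsilon_i$ are i.i.d. Bernoulli$(\lambda)$. Let $H_1$ and $H_2$ be the laws of $AZ+\mathbf 1$ and $AZ$. Their mixture is the law of $Z$, so all three distributions have the same copula.

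By Solomyak (2021, Theorem 1.2), for almost every $\beta$ the characteristic function of $Z$ is $O(|t|^{-\gamma})$ for some $\gamma>0$. As in Corollary 1.4 there, replace $A$ by $A^{1/b}$ for an integer $b$. The new $Z$ is a sum of $b$ independent invertible linear images of the old one, so it has a $C^r$ density once $b\gamma>d+r$.

For every $r$ and $\lambda$, we thus obtain a location model with a $C^r$ density and a nonzero shift in each coordinate. By Lemma 2.1 and Theorem 2.1, the raw permutation test has limiting rejection probability $\alpha$ in this model, for every finite $p$.

## 5 Final remarks

Unequal margins never rule out a dependence structure that survives pooling, but strictly ordered margins leave only one. For typical regular margins, whether it has a density is decided by comparing $\sum_qI_q$ with $\eta$.

Theorem 3.3 does not settle this question for an individual choice of margins below the threshold, such as normal shifts of two different sizes. Theorem 2.1 does not cover the uniform norm, for which even the limit of the empirical copula process requires smoothness.

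## Appendix A. Proofs

**Proof of Lemma 2.1.** Let $k_t$ and $\tilde k_t$ be the conditional distribution functions for $C$ and $D$. Suppose that the two laws agree, so that the covariance kernels agree almost everywhere. The kernel of $\mathbb C_C$ at $(\mathbf u,\mathbf u')$ is a continuous function of $\mathbf u,\mathbf u',\nabla C(\mathbf u),\nabla C(\mathbf u')$. Hence the kernels agree on all of $\mathcal Z\times\mathcal Z$, where $\mathcal Z$ is the set of full measure on which $\nabla C$ and $\nabla D$ exist and are approximately continuous.

Choose a product $Q=Q_2\times\dots\times Q_d$ of countable dense subsets of $(0,1)$ such that, for almost every $t$ and all $v\in Q$,
$$
(t,v)\in\mathcal Z,\qquad\partial_1C(t,v)=k_t(v),\qquad\partial_1D(t,v)=\tilde k_t(v). \tag{9}
$$
By Fubini's theorem, independent uniform sequences have this property almost surely.

Translation is continuous in $L_1$. So along some sequence $h\downarrow0$, we have $k_{t+h}(v)\to k_t(v)$ and $\tilde k_{t+h}(v)\to\tilde k_t(v)$ for almost every $t$ and all $v\in Q$. For $q\ge2$, the derivatives $\partial_qC(t,v)$ and $\partial_qD(t,v)$ are nondecreasing in $t$, so their increments are $O(h)$ at almost every $t$. Fix $t$ with these properties and with (9) valid at $t$ and at every $t+h$. By (4),
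$$
\mathbb C_C(t+h,v)-\mathbb C_C(t,v)=A_h(v)-\delta_h(v)\,\mathbb B_C(t,1,\dots,1)+R_h(v).
$$
Here $\delta_h=k_{t+h}-k_t\to0$, and $R_h(v)$ has standard deviation $O(h)$. The term $A_h(v)$ is the bridge evaluated at the function
$$
1(t<U_1\le t+h)\,\{1((U_2,\dots,U_d)\le v)-k_{t+h}(v)\}.
$$
This function has mean $o(h)$ and vanishes when $U_1\le t$. Its covariance with $1(U_1\le t)$ is therefore $o(h)$. It follows that the increments at $v$ and $v'$ have covariance
$$
h\{k_t(v\wedge v')-k_t(v)k_t(v')\}+t(1-t)\delta_h(v)\delta_h(v')+o(h). \tag{10}
$$

Subtract the corresponding expression for $D$ and divide by $h$. On any finite subset of $Q$, the matrix $(k_t-\tilde k_t)(v\wedge v')$ is then a limit of matrices of rank at most four. Hence its rank is at most four.

This is the Gram matrix of the indicators of the boxes $[0,v]$ under the signed measure $\nu$ with distribution function $k_t-\tilde k_t$. Suppose that $\nu\ne0$. By continuity, some box with corners in $Q$ has nonzero mass, and it can be cut into five disjoint such boxes, each of nonzero mass. Their indicators are linear combinations of those of the $[0,v]$, and their Gram matrix is diagonal of rank five. This is a contradiction. Thus $k_t=\tilde k_t$ for almost every $t$, and $C=D$.

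If $\mathbb C_C$ were zero, (10) would give $k_t(v\wedge v')$ rank at most two, which is impossible for the same reason. ∎

**Proof of Theorem 2.1.** Let $\Phi$ send a distribution function on $[0,1]^d$ to its composition with its marginal quantile functions. We first check that $\Phi$ is Hadamard differentiable into $L_p$ at every copula $D$, tangentially to continuous functions. This is a variant of arguments in Bücher and Volgushev (2013) and Bücher et al. (2014).

Let $D_\epsilon=D+\epsilon g_\epsilon$ be distribution functions, with $g_\epsilon\to g$ uniformly and $g$ continuous. For $\mathbf u\in(0,1)^d$, the vector $\mathbf u^\epsilon$ of marginal quantiles satisfies
$$
|u_q^\epsilon-u_q|\le\epsilon\|g_\epsilon\|_\infty,\qquad u^\epsilon_q=u_q-\epsilon g(\mathbf u_{(q)})+o(\epsilon).
$$
Now $\Phi(D_\epsilon)(\mathbf u)=D(\mathbf u^\epsilon)+\epsilon g_\epsilon(\mathbf u^\epsilon)$ and $D$ is Lipschitz. So $(\Phi(D_\epsilon)-D)/\epsilon$ is uniformly bounded, and it converges to $g(\mathbf u)-\sum_q\partial_qD(\mathbf u)g(\mathbf u_{(q)})$ wherever $D$ is differentiable. Rademacher's theorem and dominated convergence prove the claim.

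For a sample of size $n$ without ties, $\Phi$ of the empirical distribution function differs from the empirical copula by at most $d/n$. The delta method shows that $\hat T_{n,m}$ converges to $\sqrt{\lambda_2}\,\mathbb C_C-\sqrt{\lambda_1}\,\mathbb C_C'$, with independent copies. This has the law of $\mathbb C_C$.

For the permuted process, transform all observations by the $\bar F_q$, which almost surely leaves the ranks unchanged. Put $D=\mathcal PC$ and $\rho=\sqrt{nm/N}$. Let $\hat H$ be the pooled empirical distribution function, and let $\hat H_1^\pi$ and $\hat H_2^\pi$ be those of the permuted groups.

By van der Vaart and Wellner (1996, Theorem 3.7.1), $\sqrt n(\hat H_1^\pi-\hat H)$ converges weakly to $\sqrt{\lambda_2}\,\mathbb B_D$ given the data, in probability. Since $n\hat H_1^\pi+m\hat H_2^\pi=N\hat H$, the pair $\rho(\hat H_1^\pi-\hat H,\hat H_2^\pi-\hat H)$ converges conditionally to $(\lambda_2\mathbb B_D,-\lambda_1\mathbb B_D)$. By the condition on $n/N$, the process $\rho(\hat H-D)$ has a tight continuous weak limit. These are the hypotheses of the conditional delta method (Seo, 2018, Lemma A.3). Applying it to $(H,H')\mapsto\Phi(H)-\Phi(H')$ gives the limit $\mathbb C_D$, and (i) follows.

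The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function, strictly increasing on $[0,\infty)$; see Davydov et al. (1998, Theorem 11.1). So under the conditions of (ii), the permutation quantile converges in probability to the quantile of $\|\mathbb C_C\|_p$. This proves (ii).

For (iii), a change of variables shows that the conditional distribution function for $\mathcal PC$ is
$$
\sum_l\lambda_lf'_{1,l}(t)\,k_{f_{1,l}(t)}\big(f_{2,l}(u_2),\dots,f_{d,l}(u_d)\big).
$$
The set where $f'_{1,l}>0$ and $f_{1,l}$ falls in a given null set is itself null. Hence $\mathcal PC$ is conditionally continuous, and Lemma 2.1 applies. ∎

**Proof of Theorem 3.1.** The increments $\xi_{\omega_{k+1}}a_q(M_{q,k})$ of a convergent martingale tend to zero. Since $a_q$ is continuous, $M_\infty(\mathbf u)\in K$ almost surely. By (3), induction and bounded convergence,
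$$
\mathcal P^kC(\mathbf u)=E\,C(M_k(\mathbf u))\to E\,C(M_\infty(\mathbf u)). \tag{11}
$$
Copulas are equicontinuous, so the convergence is uniform and the limit is a copula fixed by $\mathcal P$. It agrees with $C$ on $K$, because both $f_l$ fix $K$ pointwise. By (11), a collapsible copula is determined by its values on $K$. This proves (i).

If at most one $K_q$ meets $(0,1)$, all copulas agree on $K$. If two do, the independence and comonotone copulas differ on $K$. This proves (ii).

If all margins coincide, $\mathcal P$ is the identity. Otherwise, take a smooth $\chi\ne0$ supported in an interval disjoint from some $K_q$, and take $q'\ne q$. For small $\epsilon$, the densities $1$ and $1+\epsilon\chi'(u_q)\chi'(u_{q'})$ define distinct copulas that agree on $K$. By (i), they are not both collapsible. ∎

**Proof of Lemma 3.1.** The limit $M_{q,\infty}(t)$ lies in $\{0,1\}$, has mean $t$, and is nondecreasing in $t$. Hence $P(V_q<t)\le t\le P(V_q\le t)$. So $V_q$ is uniform, and $M_{q,\infty}(t)=1(V_q\le t)$ almost surely for each $t$. By (11), $C^*(\mathbf u)=P(V\le\mathbf u)$.

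Splitting off the first $k$ labels gives
$$
1(V_q\le t)=1(V_q\circ\sigma^k\le M_{q,k}(t))\quad\text{almost surely.}
$$
This proves the statement about conditional distributions. Taking $k=1$ and letting rational $t$ approach $V_q$ from both sides gives (5).

Formula (3) also acts linearly on distribution functions of finite measures dominated by the law $\mu$ of $V$, and it preserves total mass. It sends a measure with density $c$ to the one with density
$$
\sum_l\lambda_l\,c(f_l(\mathbf u))\prod_qf'_{q,l}(u_q). \tag{12}
$$
Let $\mu_a$ be the absolutely continuous part of $\mu$. Then $\mathcal P\mu_a\le\mu$ is absolutely continuous, so $\mathcal P\mu_a\le\mu_a$. The masses are equal, so $\mathcal P\mu_a=\mu_a$. Applying (11) to the distribution function of $\mu_a$ gives $\mu_a=\mu_a([0,1]^d)\,\mu$. Thus either $\mu_a=0$ or $\mu$ is absolutely continuous. ∎

We next prepare a counting lemma for strictly ordered margins. Discard the null set on which (5) fails for some shift of $\omega$. For $\delta\in(0,1)$, let $\Lambda_q^+$ and $\Lambda_q^-$ be the supremum and infimum of
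$$
\frac{|f_{q,\omega_1}(y)-f_{q,\omega_1}(V_q)|}{|y-V_q|}\qquad\text{over }y\in[0,1],\ 0<|y-V_q|\le\delta .
$$
As $\delta\downarrow0$, both converge monotonically to $f'_{q,\omega_1}(V_q)$ almost surely. By Lemma 3.1, $E\log f'_{q,\omega_1}(V_q)=I_q$.

The variables $\log\Lambda_q^\pm$ are integrable, because $\Lambda^+_q$ is bounded and $P(\Lambda_q^-<x)\le2x$. To see the last bound, condition on $\omega_1=l$, so that $V_q$ has distribution function $f_{q,l}$. Each point with $\Lambda_q^-<x$ lies in a relatively open interval whose probability is less than $x$ times its length. A compact set of such points is covered by finitely many of these intervals, with no point in three of them.

Given $\epsilon\in(0,1/2)$, choose $\delta$ so small that $|E\log\Lambda_q^\pm-I_q|<\epsilon/2$ for all $q$. Call $\omega$ *$k$-typical* if, for all $q$, both signs and all $0\le j<j'\le k$,
$$
\Big|\sum_{i=j}^{j'-1}\log\Lambda_q^\pm(\sigma^i\omega)-(j'-j)I_q\Big|\le\epsilon k,\qquad\Big|\sum_{i=1}^k\log\lambda_{\omega_i}+k\eta\Big|\le\epsilon k. \tag{13}
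$$

When $\omega_1$ is almost surely a Borel function of $V_S$, we add one requirement. By inner regularity, there are disjoint compact sets $A_1,A_2$ with $P(V_S\notin A_{\omega_1})<\epsilon$. Take $\delta$ smaller than their distance in the maximum norm. We require that $V_S(\sigma^i\omega)\notin A_{\omega_{i+1}}$ for at most $\epsilon k$ indices $i<k$, which we call exceptional.

By the ergodic theorem, almost every $\omega$ is $k$-typical for all large $k$. The *word* of $\omega$ means $(\omega_1,\dots,\omega_k)$.

***Lemma A.1.*** Let all pairs of margins be strictly ordered.

(a) For the $k$-typical sequences with a given word, the values of $V_q$ are covered by at most $(2/\delta)e^{\epsilon k}$ sets of diameter at most $e^{-kI_q}$.

(b) Suppose that $\omega_1$ is almost surely a Borel function of $V_S$. The $k$-typical sequences with $V_S$ in a given box of sides at most $\delta e^{-k(I_q+\epsilon)}$, $q\in S$, have at most $e^{k(\eta(\epsilon)+\epsilon)}$ different words.

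(c) Under the hypothesis of (b), $\sum_{q\in S}I_q\ge\eta$.

**Proof of Lemma A.1.** For two typical sequences $\omega$ and $\tau$, put $z_{q,j}=|V_q(\sigma^j\omega)-V_q(\sigma^j\tau)|$.

(a) Suppose that the words agree and $z_{q,k}<\delta e^{-\epsilon k}$. By (5) and monotonicity, $z_{q,j+1}<\delta\Lambda_q^-(\sigma^j\omega)$ implies $z_{q,j}\le z_{q,j+1}/\Lambda_q^-(\sigma^j\omega)$. Backward induction and (13) give
$$
z_{q,j}\le z_{q,k}\Big/\prod_{i=j}^{k-1}\Lambda_q^-(\sigma^i\omega)<\delta e^{-(k-j)I_q}.
$$
In particular $z_{q,0}<e^{-kI_q}$. Now group the sequences according to which half-open interval of length $\delta e^{-\epsilon k}$ contains $V_q\circ\sigma^k$.

(b) There are at most $e^{k\eta(\epsilon)}2^{\epsilon k}$ choices for the exceptional indices $i$ and the labels $\omega_{i+1}$ at them. Suppose that $\omega$ and $\tau$ share these choices and the box. If their first $j<k$ labels agree, forward induction with $\Lambda_q^+$ and (13) gives $z_{q,j}\le\delta$ for $q\in S$. If $j$ is exceptional, the next labels agree by assumption. Otherwise they agree because $A_1$ and $A_2$ are more than $\delta$ apart. Hence the words coincide.

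(c) At most $(2/\delta)^d\exp\{k(\sum_SI_q+d\epsilon)\}$ boxes as in (b) cover $[0,1]^S$. Each typical word has probability at most $e^{-k(\eta-\epsilon)}$, and their total probability tends to one. Thus $\eta\le\sum_SI_q+\eta(\epsilon)+(d+2)\epsilon$. Let $\epsilon\downarrow0$. ∎

**Proof of Theorem 3.2.** (i) Suppose that $C$ is collapsible with density $c$. Draw a label $L$ and an observation from the corresponding group, and let $U$ be its pooled probability integral transform. Both $U$ and $U'=f_L(U)$ have distribution function $C$. Since $c$ equals (12) almost everywhere, we have almost surely
$$
\log c(U')-\log c(U)\le\zeta,\qquad\zeta=-\log\lambda_L-\sum_q\log f'_{q,L}(U_q).
$$
The variable $\zeta$ is integrable, with mean $\eta-\sum_qI_q$.

The two logarithms on the left are finite and equally distributed. After truncation at $\pm b$, their difference has mean zero and is at most $\zeta^+$. Letting $b\to\infty$, the reverse Fatou lemma gives $E\zeta\ge0$. This contradicts $\sum_qI_q>\eta$.

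(ii) Put $r=e^{-kI_{s+1}}$. There are at most $e^{k(\eta+\epsilon)}$ typical words. By Lemma A.1(a), the values of $V$ at $k$-typical sequences are covered by a number of cubes of side $r$ that is at most a constant times
$$
e^{k(\eta+(d+1)\epsilon)}\prod_{q\le s}e^{k(I_{s+1}-I_q)}=r^{-\Delta-(d+1)\epsilon/I_{s+1}}.
$$
So the sequences that are $k$-typical for all $k\ge k_0$ are mapped into a closed set of dimension at most $\Delta+(d+1)\epsilon/I_{s+1}$. Take the union over $k_0$, and then the intersection over a sequence $\epsilon\downarrow0$. ∎

The next two lemmas concern a single coordinate, and we omit the index $q$.

***Lemma A.2.*** Let $V$ and $\tilde V$ be built from the same labels and from two strictly ordered pairs of margins, with difference functions $a$ and $\tilde a$. If $|a-\tilde a|\le\kappa a^2$, then $E|V-\tilde V|\le\kappa/3$.

**Proof of Lemma A.2.** Monotonicity and (2) give $\sum_l\lambda_l|\tilde f_l(x)-\tilde f_l(y)|=|x-y|$. Start both martingales at $t$. Then
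$$
E|M_{k+1}-\tilde M_{k+1}|-E|M_k-\tilde M_k|\le2\lambda_1\lambda_2\,E|a-\tilde a|(M_k)\le2\kappa\,E(M_{k+1}-M_k)^2.
$$
The expected squared increments sum to $\operatorname{Var}(M_\infty)=t(1-t)$. Hence
$$
E|1(V\le t)-1(\tilde V\le t)|\le2\kappa t(1-t).
$$
Integration over $t$ completes the proof. ∎

Under the perturbation (8), $V=V(\theta,\omega)$ is jointly Borel. Let $e_j$ be the $j$-th coordinate vector, and consider only those $h$ for which $\theta_j+h\in[-1,1]$. Write
$$
Q_j(h)=\frac{V(\theta+he_j,\omega)-V(\theta,\omega)}h .
$$

***Lemma A.3.*** Under Assumption 3.1, for almost every $(\theta,\omega)$, each $Q_j(h)$ has a finite limit $D_j$ as $h\to0$ outside a null set. Moreover, there is $r_0=r_0(\theta,\omega)>0$ such that
$$
(-1)^{\omega_1}D_j>0\quad\text{whenever }|V-t_j|\le r_j\le r_0 .
$$

**Proof of Lemma A.3.** By (7) and Lemma A.2, $E_\omega|Q_j(h)|\le1/3$ for all $\theta$ and $h$. By Fatou's lemma, $\liminf_i\int|Q_j(1/i)|\,d\theta_j<\infty$ for almost every choice of $\omega$ and of the other coefficients. The distributional derivative of $\theta_j\mapsto V$ is then a finite measure. So this function agrees almost everywhere with a function of bounded variation, and $D_j$ exists almost everywhere. It is measurable by Fubini's theorem.

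Put $x_k=V\circ\sigma^k$ and $R_k=\prod_{i=1}^k(f^\theta_{\omega_i})'(x_{i-1})$. Differentiating (5) gives
$$
D_j\circ\sigma=(f^\theta_{\omega_1})'(x_0)\,D_j+\xi_{\omega_1}\psi_j(x_0).
$$
By the ergodic theorem, $k^{-1}\log R_k\to I>0$. The law of $D_j\circ\sigma^k$ does not depend on $k$, so $(D_j\circ\sigma^k)/R_k\to0$ in probability. Iteration therefore yields
$$
D_j=-\sum_{k\ge1}\frac{\xi_{\omega_k}\psi_j(x_{k-1})}{R_k}\quad\text{almost surely.} \tag{14}
$$

We claim that almost surely $x_k\ne x_0$ for all $k\ge1$. Fix $y_0\in(0,1)$ and a word $w$ of length $k$, and let $y_i=f^\theta_{w_i}(y_{i-1})$. If $y_0,\dots,y_{k-1}$ are distinct, then for some $j$,
$$
\psi_j(y_0)=\dots=\psi_j(y_{k-2})=0<\psi_j(y_{k-1}).
$$
This event does not depend on $\theta_j$. On it, $y_0,\dots,y_{k-1}$ do not depend on $\theta_j$, while $y_k$ is a nonconstant affine function of $\theta_j$. By induction on $k$, the points $y_0,\dots,y_k$ are distinct for almost every $\theta$. By Fubini's theorem, for almost every $\theta$ this holds for all words and almost all $y_0$. Since $x_0$ is uniform, the claim follows.

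If $|x_0-t_j|\le r_j$, then $\psi_j(x_0)=c_j$, and (14) gives
$$
\Big|\frac{D_j}{c_j}+\frac{\xi_{\omega_1}}{R_1}\Big|\le\sum_{k\ge2}\frac{1(|x_{k-1}-x_0|\le3r_j)}{R_k}.
$$
By the claim and dominated convergence, the right side tends to zero with $r_j$. Since $\xi_1>0>\xi_2$, the sign is as stated. ∎

***Lemma A.4.*** Under Assumption 3.1, the following holds for almost every $\theta$ and every $S$. If the law of $V_S$ is singular, then $\omega_1$ is almost surely a Borel function of $V_S$.

**Proof of Lemma A.4.** It suffices to treat $S=\{1,\dots,d\}$. Fix indices $\mathbf j=(j_1,\dots,j_d)$ and an integer $b\ge1$. Let $E_l$ be the set of $(\theta,\omega)$ such that $\omega_1=l$ and, in each coordinate $q$,
$$
(-1)^lQ_{j_q}(h)\ge1/b\quad\text{for almost every }|h|\le1/b. \tag{15}
$$
For given $\theta$, let $\mu_l$ be the law of $V$ restricted to $\{\omega:(\theta,\omega)\in E_l\}$.

Fix $\omega$ and $\tau$ with $\omega_1=1$ and $\tau_1=2$. Fix also $q$ and all coefficients except $\theta_{q,j_q}$. Let $J$ be the set of values of that coefficient for which (15) holds in coordinate $q$ for both sequences and $|V_q(\theta,\tau)-V_q(\theta,\omega)|\le r$.

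If $y\in J$, then (15) gives $2|y'-y|/b\le2r$ for almost every $y'\in J$ within $1/b$ of $y$. Splitting $[-1,1]$ into $2b$ intervals of length $1/b$, we see that $J$ has probability at most $2b^2r$. The coefficients of different coordinates are independent. Integrating over $\omega$ and $\tau$, we obtain
$$
E_\theta\int\mu_2(B(x,r))\,\mu_1(dx)\le(2b^2r)^d,
$$
where $B(x,r)$ is the ball in the maximum norm.

By Fatou's lemma, for almost every $\theta$ the measure $\mu_1$ is concentrated on
$$
B_{\mathbf j,b}=\{x:\liminf_{i\to\infty}i^d\mu_2(B(x,1/i))<\infty\}.
$$
Fix a $\theta$ for which this holds for all $(\mathbf j,b)$, and for which the conclusion of Lemma A.3 holds for almost every $\omega$.

Suppose that $V$ is singular. Then so is each $\mu_2$. A singular measure has infinite density at almost every point with respect to itself (Rudin, 1987, Theorem 7.15), so $\mu_2(B_{\mathbf j,b})=0$. There is therefore a Borel set $\Omega_0$ of probability one on which $V\in(0,1)^d$, Lemma A.3 applies, and, for all $(\mathbf j,b)$,
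$$
(\theta,\omega)\in E_1\ \Rightarrow\ V\in B_{\mathbf j,b},\qquad(\theta,\omega)\in E_2\ \Rightarrow\ V\notin B_{\mathbf j,b}.
$$

Suppose that $\omega,\tau\in\Omega_0$ have $\omega_1=1$, $\tau_1=2$ and the same value $x$ of $V$. Choose $j_q$ with $|x_q-t_{j_q}|\le r_{j_q}$ and with $r_{j_q}$ below both values of $r_0$. By Lemma A.3, $(\theta,\omega)\in E_1$ and $(\theta,\tau)\in E_2$ for large $b$. Then $x$ lies both inside and outside $B_{\mathbf j,b}$, which is impossible.

Hence $V$ maps $\Omega_0\cap\{\omega_1=1\}$ and $\Omega_0\cap\{\omega_1=2\}$ onto disjoint analytic sets. By Lusin's separation theorem, a Borel set separates them. ∎

**Proof of Theorem 3.3.** (i) The information $I_q$ is a strictly convex function of $\theta_{q,1}$, so it takes each value at most twice. Thus $\sum_SI_q\ne\eta$ almost surely. Fix a $\theta$ with this property for all $S$, and for which Lemma A.4 holds.

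Suppose that $\sum_SI_q<\eta$. If $V_S$ were singular, Lemma A.4 and Lemma A.1(c) would give $\sum_SI_q\ge\eta$. So $V_S$ is not singular, and by Lemma 3.1 it has a density.

Suppose that $\sum_SI_q>\eta$. Then $V_S$ is singular by Theorem 3.2, and it determines $\omega_1$ by Lemma A.4. By (5) it then determines $V_S\circ\sigma$, hence $\omega_2$, and so on. It therefore determines $\omega$ and $V$.

(ii) In view of Theorem 3.2, only the lower bound remains. By (i), the vector $Y=(V_1,\dots,V_s)$ has a density $c$, and Lemma A.1(b) applies with $S=\{1,\dots,s+1\}$.

Put $g=\log c(Y)$. As in the proof of Theorem 3.2(i), $g\circ\sigma-g$ has an integrable upper bound. By the ergodic theorem, $(g\circ\sigma^k-g)/k$ converges almost surely in $[-\infty,\infty)$. By stationarity it tends to zero in probability, so the limit is zero.

Let $G$ be the set of sequences that are $k$-typical and satisfy $c(Y\circ\sigma^k)\le e^{\epsilon k}$ for all $k\ge k_0$. Its probability tends to one as $k_0\to\infty$.

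For a word $w$ of length $k\ge k_0$, let $f_w=f_{w_k}\circ\dots\circ f_{w_1}$, acting on the first $s$ coordinates. By Lemma 3.1, the law of $Y$ restricted to sequences with word $w$ has density
$$
c_w(y)=c(f_w(y))\prod_{i\le k}\lambda_{w_i}\prod_{q\le s}f'_{q,w}(y_q).
$$
For sequences in $G$ with word $w$, (13) and the chain rule give
$$
c_w(Y)\le\exp\{-k(\eta-I_1-\dots-I_s-(s+2)\epsilon)\}.
$$

Let $B$ be a cube of side $r_k=\delta e^{-k(I_{s+1}+\epsilon)}$. Lemma A.1(b) bounds the number of words occurring in $G\cap\{V\in B\}$. For each of them, integrate $c_w$ over the part of the projection of $B$ on which the last bound holds. This gives
$$
P(G\cap\{V\in B\})\le r_k^{\,s}\exp\{-k(\eta-I_1-\dots-I_s-\eta(\epsilon)-(s+3)\epsilon)\}.
$$
The right side is a constant times $r_k^{\Delta-\epsilon'}$, where $\epsilon'\to0$ as $\epsilon\to0$. Since $r_k/r_{k+1}$ is constant, such a bound holds for all small cubes. Hence $P(G\cap\{V\in A\})=0$ for every Borel set $A$ of Hausdorff dimension below $\Delta-\epsilon'$. Let $k_0\to\infty$ and then $\epsilon\downarrow0$. ∎

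## References

Bücher, A., Segers, J. and Volgushev, S. (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. *Annals of Statistics* 42, 1598–1634.

Bücher, A. and Volgushev, S. (2013). Empirical and sequential empirical copula processes under serial dependence. *Journal of Multivariate Analysis* 119, 61–70.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Annals of Statistics* 41, 484–507.

Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society.

Derumigny, A. and Fermanian, J.-D. (2017). About tests of the "simplifying" assumption for conditional copulas. *Dependence Modeling* 5, 154–197.

Fredricks, G. A., Nelsen, R. B. and Rodríguez-Lallena, J. A. (2005). Copulas with fractal supports. *Insurance: Mathematics and Economics* 37, 42–48.

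Kaplan, J. L. and Yorke, J. A. (1979). Chaotic behavior of multidimensional difference equations. *Lecture Notes in Mathematics* 730, 204–227.

Ledrappier, F. (1992). On the dimension of some graphs. *Contemporary Mathematics* 135, 285–293.

Ledrappier, F. and Young, L.-S. (1985). The metric entropy of diffeomorphisms, I and II. *Annals of Mathematics* 122, 509–574.

Peres, Y., Simon, K. and Solomyak, B. (2006). Absolute continuity for random iterated function systems with overlaps. *Journal of the London Mathematical Society* 74, 739–756.

Peres, Y. and Solomyak, B. (1996). Absolute continuity of Bernoulli convolutions, a simple proof. *Mathematical Research Letters* 3, 231–239.

Rapaport, A. (2023). Dimension of diagonal self-affine sets and measures via non-conformal partitions. Preprint.

Rémillard, B. and Scaillet, O. (2009). Testing for equality between two copulas. *Journal of Multivariate Analysis* 100, 377–386.

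Romano, J. P. (1990). On the behavior of randomization tests without a group invariance assumption. *Journal of the American Statistical Association* 85, 686–692.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

Seo, J. (2018). Randomization tests for equality in dependence structure. arXiv:1811.02105.

Shayevitz, O. and Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory* 57, 1186–1222.

Shmerkin, P. (2006). Overlapping self-affine sets. *Indiana University Mathematics Journal* 55, 1291–1331.

Simon, K., Solomyak, B. and Urbański, M. (2001). Invariant measures for parabolic IFS with overlaps and random continued fractions. *Transactions of the American Mathematical Society* 353, 5145–5164.

Solomyak, B. (2021). Fourier decay for homogeneous self-affine measures. arXiv:2105.08129.

Tsujii, M. (2001). Fat solenoidal attractors. *Nonlinearity* 14, 1011–1027.

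van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yule, G. U. (1903). Notes on the theory of association of attributes in statistics. *Biometrika* 2, 121–134.
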